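\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic,algorithm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Property}
\newenvironment{keyword}{\par{\noindent\bf Keywords:}}{}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{How much recovery makes robust recoverable selection and matroid problems tractable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a robust recoverable problem a solution is bought, one of $K$ cost scenarios is revealed, and at most $k$ items may then be exchanged. Even for choosing $p$ items out of $n$, this problem is known to admit no finite approximation ratio. It is shown here that a small number of additional exchanges, independent of $n$ and $p$, removes the obstacle in every matroid. With $O((k+\log(K/\varepsilon))/\varepsilon)$ exchanges one can come within a factor $1+\varepsilon$ of the optimum for $k$ exchanges, and both terms $k/\varepsilon$ and $(\log K)/\varepsilon$ are necessary. For $k=o(\log K)$ the threshold is found with its constant: ratio $\rho$ needs $(1+o(1))\ln K/R$ exchanges, where $(\ee^R-1)/R=\rho$. For the selection problem the sharp threshold is also found for $k=\Theta(\log K)$, and $k+O(\sqrt K)$ exchanges give the optimal cost with no loss.
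\end{abstract}

\begin{keyword}
robust optimization; recoverable robustness; approximation algorithms; resource augmentation; matroid; selection problem
\end{keyword}

\section{Introduction}
\label{sintro}

Let $E$ be a set of $n$ items and let $\Phi$ be the family of bases of a matroid of rank $p$ on $E$. The \textsc{Matroid Base} problem asks for a member of $\Phi$ of the smallest total cost. Its best known special cases are \textsc{Selection}, where $\Phi$ consists of all $p$-element subsets of $E$, and \textsc{Spanning Tree}. In the \emph{robust recoverable} model~\cite{LLMS09,B11,KZ17} a base $X$ is first bought at known costs. A vector of second-stage costs, called a \emph{scenario}, is then taken from a given set $\mathcal U$. After seeing it, we may exchange at most $k$ items of $X$, and we pay for the resulting base. The aim is to minimize the total payment in the worst case. We write $opt_k$ for the optimal value.

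For interval scenario sets this model is well understood. Kasperski and Zieli\'nski~\cite{KZ17} solved \textsc{Recoverable Selection} in polynomial time. Their result was later improved to linear time~\cite{LLW21} and extended to spanning trees and all matroids~\cite{HKZ17,LPT22}. Budgeted sets have also been studied in detail (see~\cite{CGKZ18,GHW26} and the references there).

Much less can be done when $\mathcal U$ is a list of $K$ scenarios. The case $k=0$ is the min-max problem, which has an $O(\log K/\log\log K)$-approximation for \textsc{Selection}~\cite{D13} and for matroids~\cite{CVZ10}. For $k=1$, however, \textsc{Recoverable Selection} has no finite approximation ratio unless P=NP~\cite[Theorem~1]{KZ17}, and the recoverable spanning tree problem is inapproximable as well~\cite{KKZ14}. Such instances are therefore solved by mixed integer programming~\cite{GK22}. We know of no approximation guarantee for $k>0$ and unbounded $K$ that is independent of the cost data.

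The reduction in~\cite{KZ17} shows that it is hard to tell whether one exchange is enough or two are needed. In applications $k$ is usually chosen by the decision maker, who would gladly allow a few more exchanges in return for a guarantee. We therefore use resource augmentation in the sense of~\cite{ST85}. A base is called a \emph{$(\rho,\ell)$-solution} if its worst-case cost with $\ell$ exchanges is at most $\rho\cdot opt_k$. We ask for which pairs $(\rho,\ell)$ such a base can be computed efficiently.

\paragraph{Our results}

Put $\sigma(\lambda)=(\ee^\lambda-1)/\lambda$. This function increases from $1$ to $\infty$ on $(0,\infty)$. Let $R(\rho)$ be its inverse and define, for $\rho>1$ and $\kappa\geq0$,
\begin{equation}
\label{tau}
\tau(\kappa,\rho)=\min_{0<\lambda\leq R(\rho)}\left(\frac1\lambda+\kappa\,\sigma(\lambda)\right).
\end{equation}
All our algorithms are randomized and polynomial, and the lower bounds assume NP $\not\subseteq$ BPP.

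In Section~\ref{secmat} we give an algorithm for an arbitrary matroid. It finds a $(1+\varepsilon,\ell)$-solution with $\ell=O((k+\log(K/\varepsilon))/\varepsilon)$. For a fixed $\rho>1$ and $k=o(\log K)$, it finds a $(\rho,\ell)$-solution with $\ell=(1+o(1))\ln K/R(\rho)$. For instance, about $0.796\ln K$ exchanges give ratio~2, whatever the size of the matroid.

In Section~\ref{secsel} we show that this constant is the best possible. More generally, for \textsc{Selection} with $k=\lfloor\kappa\ln K\rfloor$, ratio $\rho$ is achievable above $\tau(\kappa,\rho)\ln K$ exchanges and not below. We also settle the endpoint $\rho=1$. Here $k+O(\sqrt K)$ exchanges suffice, and the order $\sqrt K$ cannot be lowered.

In Section~\ref{sectree} we prove that \textsc{Spanning Tree} is harder. Already for two scenarios, ratio $1+\varepsilon$ requires $\Omega(k/\varepsilon)$ exchanges, and ratio~1 cannot be reached with $k^{2-\gamma}$ exchanges for any $\gamma>0$.

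The main algorithm samples from a maximum entropy distribution, a method of rounding introduced in~\cite{AGMOS17} (see also~\cite{SV14}). The key observation is that the Lagrangian of the recovery problem is self-bounding on the independent sets of the matroid. This lets us combine the entropy method of Boucheron, Lugosi and Massart~\cite{BLM00} with an inequality of Cryan, Guo and Mousa~\cite{CGM21}. The number $R(\rho)$ is Lundberg's exponent from ruin theory~\cite{AA10}, with $\ell$ playing the role of initial capital and $\rho$ that of the premium rate. The sources of the other ideas are named where they are used.

\section{Problems formulation}
\label{pform}

The matroid is given by an independence oracle, $\rk$ is its rank function and $P$ is the convex hull of its bases. We write $a(A)=\sum_{e\in A}a_e$ for a vector $a$, $\one_A$ for the characteristic vector of $A$, and $z^+=\max\{z,0\}$. The input consists of
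\begin{itemize}
\item nonnegative rational first-stage costs $C_e$, $e\in E$,
\item a list $\mathcal U$ of $K\geq2$ scenarios, with nonnegative rational costs $c^S_e$, $e\in E$, $S\in\mathcal U$,
\item an integer recovery parameter $k\geq0$.
\end{itemize}
For $X\in\Phi$ and an integer $j\geq0$ define
$$f_j(X,S)=\min\{c^S(Y):Y\in\Phi,\ |X\setminus Y|\leq j\},\qquad F_j(X)=C(X)+\max_{S\in\mathcal U}f_j(X,S).$$
The problem under study is
$$\textsc{Recoverable Matroid Base}:\quad opt_k=\min_{X\in\Phi}F_k(X),$$
and $X$ is a $(\rho,\ell)$-solution if $F_\ell(X)\leq\rho\cdot opt_k$.

The condition $|X\setminus Y|\leq j$ is the same as $|Y\setminus X|\leq j$, which is a partition matroid constraint on $Y$. By Edmonds' matroid intersection theorem~\cite{E70}, the polytope $\{y\in P:y(E\setminus X)\leq j\}$ is integral, and $F_j(X)$ can be evaluated in polynomial time. In particular, the success probability of our algorithms can be amplified by repetition.

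Given a number $\overline C$, consider the following relaxation, which can be solved by the ellipsoid method:
$$
\begin{array}{rll}
\mathcal{LP}(\overline C):\ \min & C\cdot x+L\\
\text{s.t.} & c^S\cdot y^S\leq L & S\in\mathcal U\\
& \sum_{e\in E}(x_e-y^S_e)^+\leq k & S\in\mathcal U\\
& x,y^S\in P & S\in\mathcal U\\
& x_e=0 & e\in E,\ C_e>\overline C
\end{array}
$$
An optimal base together with its optimal recoveries is feasible for a suitable $\overline C$. This gives the following property.

\begin{pro}
\label{plp}
Let $\overline C$ be the largest first-stage cost of an item in some optimal base, and let $(x,(y^S),L)$ be optimal for $\mathcal{LP}(\overline C)$. Then $\overline C\leq opt_k$, $C\cdot x+L\leq opt_k$, and $x(A)\leq y^S(A)+k$ for all $A\subseteq E$ and $S\in\mathcal U$.
\end{pro}

\section{Robust recoverable matroid base}
\label{secmat}

Let $E'\subseteq E$ contain a base. For $w\in\mathbb R^{E'}$, let $\mu_w$ be the distribution on the bases $X\subseteq E'$ under which the probability of $X$ is proportional to $\ee^{w(X)}$. Denote by $\hat x(w)$ its vector of marginals, so $\hat x_e(w)=\Pr[e\in X]$. We will round $x$ by drawing from a distribution $\mu_w$ with $\hat x(w)$ close to $x$.

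We first study one scenario $S$, and write $c$ for $c^S$. For $u>0$ and an independent set $I$ put
$$H_u(I)=\min_{Y\in\Phi}\bigl(u\,c(Y)+|I\setminus Y|\bigr).$$
Note that $H_u(I)$ is nondecreasing in $u$.

\begin{lem}
\label{llag}
If $X\in\Phi$ and $H_u(X)\leq uz+\ell$ for all $u>0$, then $f_\ell(X,S)\leq z$.
\end{lem}
\begin{proof}
The integrality noted in Section~\ref{pform} and linear programming duality give
$$f_\ell(X,S)=\max_{\theta\geq0}\Bigl(\min_{Y\in\Phi}\bigl(c(Y)+\theta|X\setminus Y|\bigr)-\theta\ell\Bigr).$$
For $\theta>0$ the maximized expression equals $\theta(H_{1/\theta}(X)-\ell)\leq z$. The case $\theta=0$ follows by continuity.
\end{proof}

We call a nonnegative function $H$ on the independent sets \emph{self-bounding} if for each base $X$ the differences $\Delta_e=H(X)-H(X\setminus\{e\})$, $e\in X$, satisfy
$$0\leq\Delta_e\leq1\qquad\text{and}\qquad\sum_{e\in X}\Delta_e\leq H(X).$$
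A simple example is $H(I)=|I\cap A|$ for a fixed set $A$. The next lemma is the heart of the analysis.

\begin{lem}
\label{lself}
The function $H_u$ is self-bounding.
\end{lem}
\begin{proof}
Fix a base $X$ and $e\in X$. It is clear that $0\leq\Delta_e\leq1$. Let $Y$ attain the minimum for $I=X\setminus\{e\}$. If $e\in Y$, then $\Delta_e=0$. Otherwise $Y\cup\{e\}$ contains a circuit through $e$. As $X$ is independent, this circuit has an item $e'\notin X$. The base $Y'=(Y\cup\{e\})\setminus\{e'\}$ satisfies $X\setminus Y'=I\setminus Y$ and $c(Y')\leq c(Y)+c_e$. Thus in both cases $\Delta_e\leq\min\{1,uc_e\}$. On the other hand, every base $Y$ satisfies
$$u\,c(Y)+|X\setminus Y|\geq\sum_{e\in X\cap Y}uc_e+\sum_{e\in X\setminus Y}1\geq\sum_{e\in X}\min\{1,uc_e\},$$
so $H_u(X)\geq\sum_{e\in X}\Delta_e$.
\end{proof}

For a positive random variable $g$ let $\Ent(g)=\Ex[g\ln g]-\Ex[g]\ln\Ex[g]$. Draw $X$ from $\mu_w$ and obtain $I$ by deleting a uniformly random item of $X$. The distribution $\mu_w$ is strongly log-concave~\cite{AOV21,BH20}. Hence, by~\cite[Lemma~11]{CGM21}, every positive function $g$ of $X$ satisfies $\Ent(\Ex[g\mid I])\leq(1-1/p)\Ent(g)$. (For $p=1$ this is trivial.) Together with the chain rule $\Ent(g)=\Ent(\Ex[g\mid I])+\Ex[\Ent(g\mid I)]$, this yields
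\begin{equation}
\label{cgm}
\Ent(g)\leq p\,\Ex[\Ent(g\mid I)].
\end{equation}
The following proof is the one given in~\cite{BLM00} for product measures, with~(\ref{cgm}) in place of tensorization.

\begin{lem}
\label{lmgf}
If $H$ is self-bounding and $X$ is drawn from $\mu_w$, then for all $\lambda>0$ and real $z$,
$$\Pr[H(X)>z]\leq\exp\bigl(-\lambda z+\lambda\sigma(\lambda)\,\Ex[H(X)]\bigr).$$
\end{lem}
\begin{proof}
Put $g=\ee^{\lambda H(X)}$ and $\Delta=H(X)-H(I)$. For each $a>0$ that depends only on $I$, we have $\Ent(g\mid I)\leq\Ex[g\ln(g/a)-g+a\mid I]$. Take $a=\ee^{\lambda H(I)}$. Since $\Delta\in[0,1]$, convexity gives
$$g\ln(g/a)-g+a=g\,(\lambda\Delta-1+\ee^{-\lambda\Delta})\leq g\,\Delta\,(\lambda-1+\ee^{-\lambda}).$$
Moreover, $p\,\Ex[\Delta\mid X]=\sum_{e\in X}\Delta_e\leq H(X)$. By~(\ref{cgm}) we get $\Ent(g)\leq(\lambda-1+\ee^{-\lambda})\,\Ex[gH(X)]$.

Let $\psi(\lambda)=\ln\Ex[g]$. After division by $\Ex[g]$, the last inequality reads $\lambda\psi'-\psi\leq(\lambda-1+\ee^{-\lambda})\psi'$, that is, $(1-\ee^{-\lambda})\psi'\leq\psi$. So $\psi(\lambda)/(\ee^\lambda-1)$ is nonincreasing. Its limit at $0$ is $\Ex[H(X)]$, whence $\psi(\lambda)\leq(\ee^\lambda-1)\Ex[H(X)]$. Markov's inequality applied to $g$ finishes the proof.
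\end{proof}

We next bound the mean of $H_u$. Let $E_t=\{e\in E:c_e>t\}$ and $m(t)=p-\rk(E\setminus E_t)$. Every $y\in P$ satisfies $y(E_t)\geq m(t)$ and $c\cdot y=\int_0^\infty y(E_t)\,dt$.

\begin{lem}
\label{lmean}
Let $X$ be a random base with marginals $\hat x$, and let $y\in P$ satisfy $\hat x(A)\leq y(A)+k+1$ for all $A\subseteq E$. Then, for each $\delta\in(0,1]$,
$$\Ex[H_u(X)]\leq(1+\delta)\,u\,c\cdot y+(k+1)/\delta.$$
\end{lem}
\begin{proof}
By scaling $c$ we may take $u=1$. Let $T=1/\delta$, $I=X\setminus E_T$ and $d=|X\cap E_T|$. Extend $I$ greedily to a base $Y$. The number of added items of cost above $t$ is $p-\rk(I\cup(E\setminus E_t))$, which is at most $\min\{d,m(t)\}$. Hence
$$H_1(X)\leq c(Y)+d\leq c(I)+d(T-1)+\int_{T-1}^\infty m(t)\,dt+d=\int_0^T|X\cap E_t|\,dt+\int_{T-1}^\infty m(t)\,dt.$$
The expectation of the first integral is at most $\int_0^Ty(E_t)\,dt+(k+1)T$. In the second one, the part over $[T,\infty)$ is at most $\int_T^\infty y(E_t)\,dt$. As $m$ is nonincreasing, the part over $[T-1,T]$ is at most $\frac1T\int_0^Tm(t)\,dt\leq\delta\,c\cdot y$. Adding these bounds proves the lemma.
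\end{proof}

The number of exchanges needed in one scenario thus has an exponential tail.

\begin{lem}
\label{ltail}
Let $X$ be drawn from $\mu_w$. Suppose that $y\in P$, $c\cdot y\leq L$, and $\hat x(w)(A)\leq y(A)+k+1$ for all $A\subseteq E$. Let $\lambda>0$, $\delta,\eta\in(0,1]$ and $\rho_0=(1+\delta)(1+\eta)\sigma(\lambda)$. Then
$$\Pr[f_\ell(X,S)>\rho_0L]\leq\frac{2}{\lambda\eta}\exp\Bigl(-\lambda\bigl(\ell-1-\sigma(\lambda)(k+1)/\delta\bigr)\Bigr).$$
\end{lem}
\begin{proof}
We may assume $L>0$, since the case $L=0$ is obtained in the limit. Let $u_j=j/(\rho_0L)$. By Lemmas~\ref{lself}--\ref{lmean}, for $j\geq1$,
$$\Pr[H_{u_j}(X)>j+\ell-1]\leq\exp\Bigl(-\lambda\bigl(\ell-1-\sigma(\lambda)(k+1)/\delta\bigr)\Bigr)\exp\Bigl(-\frac{\lambda\eta j}{1+\eta}\Bigr).$$
The last factors sum to at most $2/(\lambda\eta)$. If none of these events occurs, then for $u\in(u_{j-1},u_j]$ we have $H_u(X)\leq j-1+\ell\leq u\rho_0L+\ell$, and Lemma~\ref{llag} gives $f_\ell(X,S)\leq\rho_0L$.
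\end{proof}

It remains to find $w$. Algorithm~\ref{alg} does this by stochastic gradient descent on the dual of the maximum entropy problem.

\begin{algorithm}
\caption{Rounding for \textsc{Recoverable Matroid Base}, with parameters $\eta$ and $\ell$.}\label{alg}
\begin{algorithmic}[1]
\STATE $a:=\eta^2/(2n^3)$, $\;N:=\lceil8n^5/\eta^4\rceil$
\FOR{each $\overline C\in\{C_e:e\in E\}$ for which $\mathcal{LP}(\overline C)$ is feasible}
\STATE Let $x$ come from an optimal solution of $\mathcal{LP}(\overline C)$, and let $E':=\{e\in E:C_e\leq\overline C\}$
\FOR{each of $\lceil16/\eta\rceil$ independent runs}
\STATE $w_1:=0$
\STATE For $t=1,\dots,N$, draw $X_t$ from $\mu_{w_t}$ and set $w_{t+1}:=w_t-a(\one_{X_t}-x)$
\ENDFOR
\ENDFOR
\RETURN the drawn base with the smallest value of $F_\ell$
\end{algorithmic}
\end{algorithm}

\begin{lem}
\label{lsgd}
Consider one run and let $t$ be uniform in $\{1,\dots,N\}$. Then $\|\hat x(w_t)-x\|_1\leq\eta$ with probability at least $1/2$.
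\end{lem}
\begin{proof}
Let $\Psi(w)=\ln\sum_X\exp(w\cdot(\one_X-x))$, where the sum is over the bases in $E'$. As $x$ is a convex combination of these bases, $\Psi\geq0$. Also $\Psi(0)\leq n$ and $\nabla\Psi(w)=\hat x(w)-x$. The Hessian of $\Psi$ is the covariance matrix of $\one_X$, so its norm is at most $n$. Since $\|\one_X-x\|_2^2\leq n$, Taylor's formula gives, for each step $i$,
$$\Ex[\Psi(w_{i+1})]\leq\Ex[\Psi(w_i)]-a\,\Ex\|\nabla\Psi(w_i)\|_2^2+a^2n^2/2.$$
Summing over $i$ we obtain $\Ex\|\nabla\Psi(w_t)\|_2^2\leq n/(aN)+an^2/2\leq\eta^2/(2n)$. Hence $\Ex\|\hat x(w_t)-x\|_1^2\leq\eta^2/2$, and Markov's inequality applies.
\end{proof}

The bases-exchange walk comes within total variation distance $\xi$ of $\mu_w$ after at most $p(\ln\ln(1/\pi_{\min})+\ln(1/(2\xi^2)))$ steps, where $\pi_{\min}$ is the smallest probability of a base~\cite[Corollary~8]{CGM21}. All entries of the vectors $w_t$ are at most $aN$ in absolute value. So a whole run can be simulated in polynomial time, with polynomial precision, up to a total variation error of $\eta/16$. We can now prove the main result.

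\begin{thm}
\label{tmain}
Let $\lambda>0$ and $\delta,\eta\in(0,1]$. Put $\rho=(1+\delta)(1+\eta)^2\sigma(\lambda)$ and let
$$\ell\geq1+\frac{\sigma(\lambda)(k+1)}{\delta}+\frac1\lambda\ln\frac{8K}{\lambda\eta^2}.$$
For every matroid, Algorithm~\ref{alg} runs in time polynomial in the input size and $1/\eta$, and returns a $(\rho,\ell)$-solution with probability at least $1/2$.
\end{thm}
\begin{proof}
Consider the value $\overline C$ from Property~\ref{plp}, one run with exact sampling, and a uniformly random step $t$. Condition on $t$ and $w_t$, and suppose that $\|\hat x(w_t)-x\|_1\leq\eta$. Then $X=X_t$ has distribution $\mu_{w_t}$, and Lemma~\ref{ltail} applies to each scenario $S$ with $y=y^S$. By the choice of $\ell$ and the union bound, $\max_Sf_\ell(X,S)>\rho_0L$ has probability at most $\eta/4$.

We also have $\Ex[C(X)]\leq C\cdot x+\eta\overline C\leq C\cdot x+\eta\,opt_k$. By Markov's inequality, $C(X)\leq(1+\eta)\Ex[C(X)]$ with probability at least $\eta/(1+\eta)\geq\eta/2$. Since $1+\eta\leq\rho_0$, with probability at least $\eta/4$ we get
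$$F_\ell(X)\leq\rho_0\,(C\cdot x+\eta\,opt_k+L)\leq(1+\eta)\rho_0\,opt_k=\rho\cdot opt_k.$$
By Lemma~\ref{lsgd}, a simulated run draws such a base with probability at least $\eta/8-\eta/16=\eta/16$. One of the $\lceil16/\eta\rceil$ runs does so with probability at least $1-1/\ee$.
\end{proof}

\begin{cor}
\label{cmain}
For every matroid the following can be found in randomized polynomial time:
\begin{enumerate}
\item[(a)] for $\varepsilon\in(0,1]$, a $(1+\varepsilon,\ell)$-solution with $\ell=O((k+\log(K/\varepsilon))/\varepsilon)$, the time being also polynomial in $1/\varepsilon$;
\item[(b)] for fixed $\rho>1$ and $k=o(\log K)$, a $(\rho,\ell)$-solution with $\ell=(1+o(1))\ln K/R(\rho)$;
\item[(c)] for fixed $\rho>1$, $\kappa\geq0$ and $k\leq\kappa\ln K$, a $(2\rho,\ell)$-solution with $\ell=(\tau(\kappa,\rho)+o(1))\ln K$.
\end{enumerate}
\end{cor}
\begin{proof}
For (a) take $\lambda=\delta=\eta=\varepsilon/8$, so that $\sigma(\lambda)\leq1+\lambda$ and $(1+\varepsilon/8)^4\leq1+\varepsilon$. For (b) take $\delta=\eta=\sqrt{(k+1)/\ln K}$ and $\lambda=R(\rho/(1+\delta)^3)$. For (c) take $\delta=1$, $\eta=1/\ln K$, and let $\lambda$ be the smaller of $R(\rho/(1+\eta)^2)$ and the minimizer in~(\ref{tau}).
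\end{proof}

\section{Robust recoverable selection}
\label{secsel}

In this section $\Phi=\{X\subseteq E:|X|=p\}$, and the recovery problem has an explicit solution. Given a cost vector $c=c^S$, number the items so that $0=c_0\leq c_1\leq\dots\leq c_n$. For $0\leq i\leq n$ let $A_i=\{e_{i+1},\dots,e_n\}$ and $m_i=(p-i)^+$. Put $\gamma_i=c_{i+1}-c_i$ for $i<n$, and $\gamma_n=0$. Each $y\in P$ satisfies $y(A_i)\geq m_i$ and $c\cdot y=\sum_i\gamma_i\,y(A_i)$. We claim that
\begin{equation}
\label{formula}
f_j(X,S)=\sum_i\gamma_i\max\{m_i,\ |X\cap A_i|-j\}.
\end{equation}
The right-hand side is clearly a lower bound. It is attained by repeating the following step at most $j$ times: exchange the selected item of the largest index for the unselected item of the smallest index, provided that the latter index is smaller. Indeed, this step lowers by one each count $|X\cap A_i|$ that exceeds $m_i$, and leaves the others unchanged.

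We begin with the lower bound. An instance of \textsc{Label Cover} has vertex sets $A$ and $B$, label sets $\Sigma$ and $\Lambda$, and a list of constraints $(a,b,\pi)$, where $a\in A$, $b\in B$ and $\pi:\Sigma\to\Lambda$. A labeling $\varphi$ satisfies the constraint if $\pi(\varphi(a))=\varphi(b)$. The \emph{value} is the largest probability that a random constraint is satisfied. By~\cite[Corollary~1.4]{DS14}, for instances of size $N$ with at most $N$ labels, it is NP-hard to distinguish value~1 from value at most $(\ln N)^{-12}$.

Replace each $a\in A$ by as many copies as it has constraints. Draw a constraint by choosing a uniform copy and then a uniform constraint of its original. This preserves the value. So we may assume that the vertex $a$ of a random constraint is uniform on $A$, and that $2\leq|A|,|\Sigma|\leq N$.

The next lemma says that the Poisson tail exponent
$$\mathcal I(u,v)=v\ln(v/u)-v+u$$
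cannot be beaten by an efficient algorithm. Attaching sets to the vertices of $B$ is the standard method for covering and congestion problems~\cite{F98,CGKT07}. Here we need to lose nothing in the exponent.

\begin{lem}
\label{lgap}
Consider a \textsc{Label Cover} instance of sufficiently large size $N$, and integers $1\leq u<v$ and $K$ with $8\leq v\leq\ln^2N$ and $K\geq N^{12}\ee^{\mathcal I(u,v)}$. In randomized time polynomial in $N$ and $K$ one can build a set $E$, a number $p$ and a list of $K$ subsets $S\subseteq E$, each with $|E\setminus S|\geq p$, such that:
\begin{enumerate}
\item[(a)] if the value is $1$, then some $X\in\Phi$ has $|X\cap S|\leq u$ for all listed $S$;
\item[(b)] if the value is at most $(\ln N)^{-12}$, then with probability at least $0.99$ every $X\in\Phi$ has $|X\cap S|\geq v$ for some listed $S$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $r=u|\Lambda|$, $E=A\times\Sigma\times\mathbb Z_r$ and $p=|A|r$. Thus $r\leq N^2$, $p\leq N^3$ and $n\leq N^4$. Fix a map $\beta:\mathbb Z_r\to\Lambda$ that takes each value exactly $u$ times. The list contains the $p$ \emph{groups} $\{a\}\times\Sigma\times\{j\}$ and $K-p$ independent random sets, each drawn as follows. Choose $b$ as in a random constraint, and choose $s\in\mathbb Z_r$ uniformly. For each $j\in\mathbb Z_r$ independently, draw a constraint $(a_j,b,\pi_j)$ conditioned on $b$. Put
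$$S=\{(a_j,\alpha,j):j\in\mathbb Z_r,\ \alpha\in\Sigma,\ \pi_j(\alpha)=\beta(j+s)\}.$$
Each listed set misses at least $n/2\geq p$ items.

If $\varphi$ satisfies all constraints, let $X=\{(a,\varphi(a),j):a\in A,\ j\in\mathbb Z_r\}$. It has one item in each group. It has one item in $S$ for each $j$ with $\beta(j+s)=\varphi(b)$, and no others. This proves (a).

For (b), fix $X\in\Phi$ with fewer than $v$ items in each group. We will show that a random set satisfies
\begin{equation}
\label{hit}
\Pr[|X\cap S|\geq v]\geq N^{-6}\ee^{-\mathcal I(u,v)}.
\end{equation}
This suffices, because the probability that some such $X$ escapes all the random sets is then at most $2^n\exp(-N^5)$.

Let $X_{a,j}=\{\alpha:(a,\alpha,j)\in X\}$. For $y\in\Lambda$, let $q_j(b,y)$ be the expected number of $\alpha\in X_{a,j}$ with $\pi(\alpha)=y$, for a constraint $(a,b,\pi)$ conditioned on $b$. Then $\sum_yq_j(b,y)\leq v$. Label each $b$ by a maximizer of $q_j(b,\cdot)$, and each $a$ by a random member of $X_{a,j}$ if there is one. Since the value is at most $v^{-6}$, this labeling shows that $\Ex_b\max_yq_j(b,y)\leq v^{-5}$.

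Let $Z_j$ count the items of $X\cap S$ with last coordinate $j$. Given $b$ and $s$, the variables $Z_j$ are independent, with means $q_j=q_j(b,\beta(j+s))$. The label $\beta(j+s)$ is uniform and independent of $b$, and $a$ is uniform on $A$. Hence
$$\Ex\sum_jq_j=\frac{|X|}{|\Lambda||A|}=u,\qquad\Ex\sum_jq_j^2\leq\frac{r}{|\Lambda|}\cdot v\cdot v^{-5}=\frac{u}{v^4}.$$
Let $Q$ be the sum of those $q_j$ that are at most $v^{-2}$. The remaining $q_j$ sum to at most $v^2\sum_jq_j^2$, so $\Ex[Q]\geq u(1-v^{-2})$. As $Q\leq r$, we have $Q\geq u(1-1/v)$ with probability at least $1/(2vr)$.

Fix $b$ and $s$ for which this happens. Choose a set $J$ of indices with $q_j\leq v^{-2}$ and $u(1-1/v)\leq\sum_{j\in J}q_j\leq u$. Let $W$ be a sum of independent $0$--$1$ variables with means $q_j$, $j\in J$. Summing over ordered $v$-tuples of distinct indices, we get
$$\Pr[W=v]\geq\frac1{v!}\Bigl(\sum_{j\in J}q_j-\frac1v\Bigr)^v\prod_{j\in J}(1-q_j)\geq\frac{u^v(1-2/v)^v}{v!}\,\ee^{-u-1}\geq\frac{\ee^{-\mathcal I(u,v)}}{30v}.$$
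Here we used $1-q\geq\ee^{-q-q^2}$ for $q\leq1/2$, as well as $(1-2/v)^v\geq1/10$ and $v!\leq v(v/\ee)^v$ for $v\geq8$.

A convex function $\phi$ satisfies $\phi(z)\geq\phi(0)+z(\phi(1)-\phi(0))$ for all integers $z\geq0$. So replacing $Z_j$ by a $0$--$1$ variable of the same mean cannot increase the expectation of a convex function of the sum. Therefore, given $b$ and $s$,
$$p\Pr[|X\cap S|\geq v]\geq\Ex\Bigl(\sum_{j\in J}Z_j-v+1\Bigr)^+\geq\Ex(W-v+1)^+\geq\Pr[W=v].$$
Altogether, the probability in~(\ref{hit}) is at least $\ee^{-\mathcal I(u,v)}/(60v^2rp)$, which proves~(\ref{hit}) for large $N$.
\end{proof}

\begin{thm}
\label{tlower}
Fix $\rho>1$, $\kappa\geq0$ and $0\leq t<\tau(\kappa,\rho)$. Unless NP $\subseteq$ BPP, no randomized polynomial algorithm finds a $(\rho,\lfloor t\ln K\rfloor)$-solution of \textsc{Recoverable Selection} with $k=\lfloor\kappa\ln K\rfloor$ for all sufficiently large $K$. For $\kappa=0$ the same holds with any fixed $k$.
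\end{thm}
\begin{proof}
Let $\lambda$ attain the minimum in~(\ref{tau}), and put $h=\lambda\ee^\lambda-\ee^\lambda+1>0$. The derivative of the minimized function at $\lambda$ is $(\kappa h-1)/\lambda^2$. Thus $\kappa h\leq1$, with equality unless $\sigma(\lambda)=\rho$. Let $u_0=1/h\geq\kappa$ and $v_0=\ee^\lambda/h$. Direct substitution gives
$$\mathcal I(u_0,v_0)=1,\qquad v_0=\tau(\kappa,\rho)+\sigma(\lambda)(u_0-\kappa)=\tau(\kappa,\rho)+\rho(u_0-\kappa).$$
Choose $v_1$ with $\max\{u_0,\ t+\rho(u_0-\kappa)\}<v_1<v_0$. Then $\mathcal I(u_0,v_1)=1-2\zeta$ for some $\zeta>0$. Set
$$K=N^{\lceil12/\zeta\rceil},\quad u=\lceil u_0\ln K\rceil,\quad v=\lceil v_1\ln K\rceil,\quad\ell=\lfloor t\ln K\rfloor.$$
For large $N$ we have $\mathcal I(u,v)\leq(1-\zeta)\ln K$, so Lemma~\ref{lgap} applies. We also have $v-\ell>\rho(u-k)^+$.

Let $C=0$ and $c^S=\one_S$ for each listed set $S$. By~(\ref{formula}), $f_j(X,S)=(|X\cap S|-j)^+$. In case (a) of the lemma, $opt_k\leq(u-k)^+$. In case (b), every $X$ has $F_\ell(X)\geq v-\ell$. Evaluating $F_\ell$ on the output of the algorithm would distinguish the two cases.
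\end{proof}

Since $\tau(0,\rho)=1/R(\rho)$, Corollary~\ref{cmain}(b) is optimal. Since $R(1+\varepsilon)\leq2\varepsilon$, the term $(\log K)/\varepsilon$ in Corollary~\ref{cmain}(a) is necessary. We now show that for \textsc{Selection} the lower bound is attained for every $\kappa$.

\begin{thm}
\label{tupper}
Fix $\rho>1$, $\kappa\geq0$ and $t>\tau(\kappa,\rho)$. For \textsc{Recoverable Selection} with $k\leq\kappa\ln K$ and sufficiently large $K$, a $(\rho,\lfloor t\ln K\rfloor)$-solution can be found in randomized polynomial time.
\end{thm}
\begin{proof}
We first remove $\delta$ from Lemma~\ref{ltail}. Keep the assumptions of that lemma, but let $\rho_0=(1+\eta)\sigma(\lambda)$. For $j\geq1$ let $B_j$ be the largest of the nested sets $A_i$ with $y(A_i)<j/\rho_0$. Lemma~\ref{lmgf}, applied to $H(I)=|I\cap B_j|$, gives
$$\Pr[|X\cap B_j|>j+\ell-1]\leq\exp\Bigl(-\lambda\bigl(\ell-1-\sigma(\lambda)(k+1)\bigr)\Bigr)\exp\Bigl(-\frac{\lambda\eta j}{1+\eta}\Bigr).$$
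Suppose that none of these events occurs. Given $i$, take $j=\lfloor\rho_0y(A_i)\rfloor+1$. Then $A_i\subseteq B_j$, so $|X\cap A_i|-\ell\leq\rho_0y(A_i)$. By~(\ref{formula}), $f_\ell(X,S)\leq\rho_0\,c\cdot y$.

The proof of Theorem~\ref{tmain} now shows that Algorithm~\ref{alg} has ratio $(1+\eta)^2\sigma(\lambda)$ whenever
$$\ell\geq1+\sigma(\lambda)(k+1)+\frac1\lambda\ln\frac{8K}{\lambda\eta^2}.$$
By continuity there is $\lambda<R(\rho)$ with $1/\lambda+\kappa\sigma(\lambda)<t$. It remains to fix $\eta\in(0,1]$ with $(1+\eta)^2\sigma(\lambda)\leq\rho$.
\end{proof}

The threshold $\tau(\kappa,\rho)$ tends to infinity as $\rho\to1$. Nevertheless, the optimal cost itself can be reached with a number of extra exchanges that depends only on $K$. We use the constructive form of Spencer's theorem~\cite{S85,LM15}: given $m$ vectors $a_1,\dots,a_m\in[0,1]^n$ and $x\in[0,1]^n$, one can find in randomized polynomial time $z\in\{0,1\}^n$ with $|a_i\cdot(z-x)|=O(\sqrt m)$ for all $i$. Manurangsi and Suksompong~\cite{MS22} used discrepancy in a similar way to obtain envy-freeness up to few items.

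\begin{thm}
\label{texact}
For \textsc{Recoverable Selection}, a $(1,k+O(\sqrt K))$-solution can be found in randomized polynomial time. There is a constant $c_*>0$ such that finding a $(1,\lfloor c_*\sqrt K\rfloor)$-solution is NP-hard for $k=0$.
\end{thm}
\begin{proof}
Solve $\mathcal{LP}(\max_eC_e)$ and let $x$ be the first-stage part of the solution. Apply Spencer's theorem together with the all-ones vector, and then correct the cardinality by adding or deleting items. This gives an integer $D=O(\sqrt K)$ such that, for any $3(K+1)$ vectors $a\in[0,1]^n$, we can find $X\in\Phi$ with $|a\cdot(\one_X-x)|\leq D$ for all of them.

For a cost vector $c$ and $z\in P$, put $d_i(z)=z(A_i)-m_i$ and
$$G_j(z)=\sum_i\gamma_im_i+\sum_i\gamma_i\,(d_i(z)-j)^+.$$
By~(\ref{formula}), $G_j(\one_X)$ is the optimal cost after $j$ exchanges. Also $G_0(x)=c\cdot x$, and for $c=c^S$ the constraints of the relaxation give $G_k(x)\leq L$. The sequence $d_i(z)$ starts and ends at $0$. It is nondecreasing for $i\leq p$ and nonincreasing for $i\geq p$, and its consecutive terms differ by at most~1. We claim that for given $c$ and $j\geq0$, three vectors $a$ suffice to ensure
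\begin{equation}
\label{shift}
G_{j+3D+1}(\one_X)\leq G_j(x).
\end{equation}

Let $J=\{i:d_i(x)>j+2D\}$. If $J$ is empty, use the vector $\one_{A_p}$. Then $d_i(\one_X)\leq j+3D$ for all $i$, and~(\ref{shift}) follows. Otherwise $J=\{i_1,\dots,i_2\}$ with $0<i_1\leq p\leq i_2<n$. Use $\one_{A_{i_1}}$, $\one_{A_{i_2}}$ and the average of the vectors $\one_{A_i}$, $i\in J$, with weights $\gamma_i$. (The third vector is omitted if these weights vanish.) Both $d_{i_1}(x)$ and $d_{i_2}(x)$ lie in $(j+2D,\ j+2D+1]$. By unimodality, $d_i(\one_X)\leq j+3D+1$ for $i\notin J$, and $d_i(\one_X)\geq j+D$ for $i\in J$. Hence
$$\sum_i\gamma_i\,(d_i(\one_X)-j-3D-1)^+\leq\sum_{i\in J}\gamma_i\,(d_i(\one_X)-j-D)\leq\sum_{i\in J}\gamma_i\,(d_i(x)-j),$$
which proves~(\ref{shift}).

Apply the claim simultaneously to each $c^S$ with $j=k$ and to $C$ with $j=0$. We obtain $X$ with $f_{k+3D+1}(X,S)\leq L$ for all $S$, and a set $X'\in\Phi$ within $3D+1$ exchanges of $X$ such that $C(X')\leq C\cdot x$. Therefore $F_{k+6D+2}(X')\leq C\cdot x+L\leq opt_k$.

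For the lower bound we use~\cite{CNN11}. Given $O(n)$ subsets $T$ of $n$ items, it is NP-hard to distinguish the following two cases. Either some set $X$ has $|X\cap T|=|T|/2$ for all $T$, or every $X$ has $\bigl||X\cap T|-|T|/2\bigr|=\Omega(\sqrt n)$ for some $T$. Try all values of $p$. Let $C=0$, and for each $T$ create two scenarios with item costs $n\pm(\one_T(e)-|T|/(2p))$. Under them $X$ costs $np\pm(|X\cap T|-|T|/2)$, and one exchange saves at most~1. In the first case $opt_0\leq np$ for some $p$. In the second case $F_\ell(X)\geq np+\Omega(\sqrt n)-\ell$ for all $p$ and $X$. Since $K=O(n)$, the theorem follows.
\end{proof}

\section{Robust recoverable spanning tree}
\label{sectree}

For \textsc{Selection} the number of extra exchanges needed for ratio~1 does not depend on $k$. In Corollary~\ref{cmain}(a), on the other hand, $k$ is multiplied by $1/\varepsilon$. In this section we show that this factor is unavoidable for graphic matroids. We place $g^2$ copies of a two-commodity disjoint paths gadget, in the spirit of~\cite{EIS76}, on a square grid. A good solution needs exchanges only along the boundary, while an unsatisfiable formula causes errors throughout the area.

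\begin{thm}
\label{ttree}
There is a constant $c_*>0$ such that, for \textsc{Recoverable Spanning Tree} with $K=2$:
\begin{enumerate}
\item[(a)] for each fixed $\varepsilon\in(0,c_*]$, finding a $(1+\varepsilon,\lfloor c_*k/\varepsilon\rfloor)$-solution is NP-hard;
\item[(b)] for each fixed $\gamma>0$, finding a $(1,\lfloor k^{2-\gamma}\rfloor)$-solution is NP-hard.
\end{enumerate}
\end{thm}
\begin{proof}
Consider formulas with $q$ clauses in which each clause has three distinct variables and each variable occurs in exactly five clauses. By~\cite{F98}, there is a constant $\alpha\in(0,1)$ such that it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $\alpha q$ clauses.

The \emph{gadget} has a left terminal $a_x^-$ and a right terminal $a_x^+$ for each variable $x$. It has a bottom terminal $b_A^-$ and a top terminal $b_A^+$ for each clause $A$, and one inner vertex for each occurrence of a literal. For each of the two literals of $x$, a \emph{literal path} runs from $a_x^-$ to $a_x^+$ through all occurrences of that literal. It is a single edge if there are none. Each occurrence in clause $A$ is joined to $b_A^-$ and $b_A^+$. Let $G_x$ consist of the two literal paths of $x$ and the edges joining its occurrences to the clause terminals. The subgraphs $G_x$ partition the edges of the gadget, and each vertex lies in at most three of them.

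Take copies $(i,j)$ of the gadget for $1\leq i,j\leq g$. Identify the right terminals of $(i,j)$ with the corresponding left terminals of $(i+1,j)$, and its top terminals with the corresponding bottom terminals of $(i,j+1)$. Join a new vertex, the root, to every terminal on the four outer sides. Set $k=qg$.

There are three cost vectors, namely $c^0=C$ and the two scenarios $c^1,c^2$. For each of them two sides are called \emph{early} and the other two \emph{late}, as shown in Table~\ref{tab}. An edge at the root costs $0$ if it leads to an early outer side, and $2g+1$ otherwise.

\begin{table}[h]
\centering
\caption{The three cost vectors in the proof of Theorem~\ref{ttree}.}\label{tab}
\begin{tabular}{c|c|c}
 & early sides & cost of each edge in copy $(i,j)$\\ \hline
$c^0$ & left, bottom & $i+j$\\
$c^1$ & left, top & $i+(g+1-j)$\\
$c^2$ & right, bottom & $(g+1-i)+j$
\end{tabular}
\end{table}

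Fix $s\in\{0,1,2\}$. If a terminal lies on a late side of a copy, then the cheapest edges at it under $c^s$ are exactly its edges in that copy. If it lies on an early side of a copy, then none of its edges in that copy is cheapest. Sum the cost of a cheapest incident edge over all vertices other than the root. Each copy has $3q$ inner vertices and $8q/5$ late terminals, so for every $s$ this sum equals
$$L^*=\tfrac{23}{5}\,q\,g^2(g+1)\leq10qg^3.$$
In a spanning tree $T$, each vertex other than the root has a \emph{parent edge}, which leads toward the root. Call the vertex \emph{irregular} if this edge is not a cheapest one at it under $c^s$. The costs are integers, so the number of irregular vertices is at most $c^s(T)-L^*$. If there are none, then $c^s(T)=L^*$.

Suppose that the formula is satisfiable, and fix a satisfying assignment. In each copy take the paths of all false literals. For each clause $A$ take a path from $b_A^-$ to $b_A^+$ through one true occurrence, and attach the other true occurrences in $A$ to $b_A^-$ as leaves. We obtain a forest that covers all vertices except the root. Its components are $3qg/5$ horizontal paths and $qg$ vertical paths with pendant vertices. Join each component to the root at its early end with respect to $c^s$. This gives a tree $T^s$ with no irregular vertices. The tree $T^0$ differs from each of $T^1$ and $T^2$ by at most $k$ exchanges. Hence $opt_k\leq2L^*$.

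Now suppose that some tree $X$ satisfies $F_\ell(X)\leq(1+\varepsilon)\,2L^*$, where $\varepsilon\geq0$. Let $T^0=X$, and let $T^1,T^2$ be its optimal recoveries. Call a vertex \emph{bad} if it is irregular in some $T^s$ with respect to $c^s$, or if it is incident to an edge on which the three trees do not agree. There are at most $4\varepsilon L^*+8\ell\leq40\varepsilon qg^3+8\ell$ bad vertices. Each vertex belongs to at most two copies, so some copy has at most $80\varepsilon qg+16\ell/g^2$ bad vertices. Fix this copy, and call a variable $x$ \emph{clean} if $G_x$ contains no bad vertex.

For a clean $x$ the three trees agree on $G_x$. A \emph{link} is a path in this common part that joins two terminals and passes through no other terminal. In a rooted tree, at least one end of any path has its parent edge on the path. An early terminal that is not bad has its parent edge outside the copy. Therefore no link joins two terminals that are early for the same $s$. In particular, no link joins $a_x^-$ to a bottom terminal ($s=0$) or to a top terminal ($s=1$).

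For $s=2$ the terminal $a_x^-$ is late, so its parent edge in $T^2$ lies in $G_x$. Follow the parent edges from $a_x^-$ up to the next terminal. This yields a link, which must end at $a_x^+$. It is thus a literal path, and we make that literal false. The variables that are not clean are set arbitrarily.

Let $A$ be a clause whose three variables are clean. The terminal $b_A^-$ is late for $s=1$, so its parent edge in $T^1$ leads to an occurrence in $A$, say of the variable $x$. If that occurrence were false, it would lie on the link from $a_x^-$ to $a_x^+$. There would then be a link from $a_x^-$ to $b_A^-$, which is impossible. So $A$ is satisfied.

A bad vertex spoils at most three variables, and hence at most 15 clauses. The assignment therefore violates at most
$$15q\Bigl(80\varepsilon g+\frac{16\ell}{kg}\Bigr)$$
clauses. This is less than $\alpha q$ if $\varepsilon g\leq\alpha/2500$ and $\ell\leq\alpha kg/500$. Under these two conditions, a $(1+\varepsilon,\ell)$-solution $X$ distinguishes the two kinds of formulas by the test $F_\ell(X)\leq(1+\varepsilon)\,2L^*$.

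For (a) take $c_*=\alpha^2/(2.5\cdot10^6)$ and $g=\lfloor\alpha/(2500\varepsilon)\rfloor\geq\alpha/(5000\varepsilon)$. For (b) take $\varepsilon=0$ and $g=q^d$, where $d$ is a positive integer with $1/(d+1)<\gamma$. Then $kg=k^{2-1/(d+1)}$, so $k^{2-\gamma}\leq\alpha kg/500$ for large $q$.
\end{proof}

Since $F_\ell\leq F_k$ for $\ell\geq k$, part (a) also shows that \textsc{Recoverable Spanning Tree} with two scenarios has no polynomial approximation scheme in the ordinary sense, unless P=NP.

\section{Conclusions and open problems}

Under a discrete scenario set, robust recoverable matroid problems are inapproximable when the recovery parameter must be met exactly. We have shown that they can be approximated arbitrarily well once this parameter is relaxed by an amount that does not depend on the size of the matroid. For a fixed small $\varepsilon$ and large $K$, ratio $1+\varepsilon$ takes $\Theta((k+\log K)/\varepsilon)$ exchanges. When $k=o(\log K)$, a general matroid is asymptotically no harder than \textsc{Selection}, and the threshold for ratio $\rho$ is $\ln K/R(\rho)$. When $k$ is large, spanning trees are strictly harder.

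Three questions remain. For general matroids and $k=\Theta(\log K)$, Corollary~\ref{cmain}(c) and Theorem~\ref{tlower} differ by a factor of~2 in the ratio, and the exact threshold is unknown. We also do not know whether, in every matroid, a $(1,\ell)$-solution can be found with $\ell$ bounded by a function of $k$ and $K$. By Theorem~\ref{ttree}, such a function would have to be nearly quadratic in $k$ or larger. Finally, it would be interesting to derandomize Algorithm~\ref{alg} for matroids given by an oracle.

\end{document}
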